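# Nonparametric Sample Splitting without Mixing: An All-or-Nothing Law on a Perturbed Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the border in a nonparametric threshold regression can be located when nothing is assumed about the cross-sectional dependence of the errors. The $n$ observations sit on a square lattice. The threshold variable is the row coordinate plus an independent uniform displacement of known size $w$, at least two lattice spacings. For a level shift $\delta\in(0,1]$, a border with bounded second derivative, and centered errors with bounded variance, uniformly consistent estimation is possible if and only if $n\delta^2w^{3/2}\to\infty$. In that case the pointwise rate for independent errors is attained up to a logarithmic factor, together with a simultaneous confidence band that is valid in finite samples. If instead $n\delta^2w^{3/2}\to0$, a stationary long-memory Gaussian field makes the border undetectable. On a map, where $w\asymp n^{-1/2}$, the transition is at $\delta\asymp n^{-1/8}$.

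Keywords: threshold, border, random field, long memory, confidence band.

JEL Classifications: C12, C14, C21, C24.

## 1 Introduction

This paper concerns the role of weak dependence in the model of Lee and Wang (2018, 2023),

$$y_i=x_i'\beta_0+x_i'\delta_0\mathbf 1[q_i\le\gamma_0(s_i)]+u_i,\tag{1}$$

where the border $\gamma_0(\cdot)$ is an unknown smooth function and $i$ runs over a lattice. Lee and Wang assume that the data are mixing, and they give $(q_i,s_i)$ two readings. The pair may be a characteristic of unit $i$, or it may be the unit's position on a map. We ask *whether the mixing condition can be dropped altogether*, and find that the answer separates the two readings.

To connect them, we let $q_i$ be the vertical coordinate of site $i$ plus an independent displacement of size $w$. A characteristic corresponds to $w\asymp1$ and a map to $w\asymp n^{-1/2}$. Write $N=n\|\delta_0\|^2$. For borders with bounded second derivative, there are four findings.

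First, suppose $Nw^{3/2}\to\infty$. Under tightness conditions on the marginal distributions alone, the border can be estimated at the rate $N^{-2/3}$, up to a logarithmic factor. This is the optimal rate for independent errors. We also obtain a simultaneous confidence band whose coverage needs no condition on the errors except independence from the displacements.

Second, for a level shift the condition $Nw^{3/2}\to\infty$ is necessary for uniform consistency. Unrestricted dependence therefore either costs at most a logarithm or destroys consistency. On a map with $\delta_0\asymp n^{-\epsilon}$, the border can be located to within a vanishing fraction of the lattice spacing when $\epsilon<1/8$. When $\epsilon>1/8$, a fixed stationary Gaussian field prevents any test from detecting it.

Third, the failure is due to the nonparametric specification. On the same map and under the same errors, a straight border can be estimated at the rate $(\log N)/N$ for every $\epsilon<1/4$.

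Fourth, for a level shift and Gaussian errors with a power-law spectrum, we find the optimal rate exponent away from the critical values of $\epsilon$. When $w$ is a power of $n$ strictly between the two readings, any amount of long memory makes this exponent discontinuous in $\epsilon$.

Lee and Wang (2023) assume exponential mixing, obtain a uniform rate that is at best $N^{-1/2}\log n$, and give pointwise confidence intervals. Their design conditions neither contain nor are contained in ours. Optimal rates under independent errors are in Korostelev and Tsybakov (1993), and asymptotic bands under independent errors are in Bengs, Eulert, and Holzmann (2019). Chambaz (2002) treats $\varphi$-mixing fields.

Our procedure combines several existing ideas. Treating the threshold variable as locally randomized comes from regression discontinuity designs with a known cutoff (Lee, 2008; Cattaneo, Frandsen, and Titiunik, 2015; Eckles, Ignatiadis, Wager, and Wu, 2020). Yu and Phillips (2018) use local differences to locate a threshold under endogeneity. Dümbgen (2003) and Fryzlewicz (2024) build confidence statements from local tests at many scales.

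The work closest to our lower bound is Arias-Castro, Candès, and Durand (2011, Theorem 2 and Proposition 3). They determine, up to a factor $(\log n)^{3/2}$, when a thin tube around a smooth curve can be detected in independent noise. Like them and Arias-Castro, Candès, Helgason, and Zeitouni (2008), we use a prior modeled on the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998). In our problem the signal fills a whole region, and two candidate borders interact at all distances through the error covariance. Our bound controls this interaction and loses no logarithm.

Section 2 gives the design and the procedure. Section 3 states the results, and Section 4 illustrates them. Section 5 allows the law of the displacements to be unknown, and concludes. Proofs are collected in the Appendix.

## 2 Threshold Regression on a Perturbed Lattice

Let $n=m^2$, and index the observations in (1) by the sites $i=(j,l)\in\Lambda=\{1,\dots,m\}^2$, with $x_i\in\mathbb R^d$ and

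$$s_i=j/m,\qquad q_i=l/m+we_i,\qquad 2/m\le w\le1.\tag{2}$$

Both $w$ and $\delta_0$ may depend on $n$. Fix $\alpha>1$ and $L\ge0$, and let $p$ be the largest integer strictly below $\alpha$. The class $\mathcal G$ consists of the functions $\gamma:[0,1]\to[1/4,3/4]$ with

$$|\gamma^{(p)}(s)-\gamma^{(p)}(s')|\le L|s-s'|^{\alpha-p}.$$

The Introduction describes the case $\alpha=2$.

The procedure looks for curves along which the outcome jumps. Divide an interval $I\subset[0,1]$ into $2p+1$ equal parts, and call the $p+1$ odd-numbered parts its *test subintervals*. Let $\mathcal N(I,h)$ be a maximal subset of $\mathcal G$ whose members are more than $h/4$ apart in the supremum norm on $I$. Every member of $\mathcal G$ is then within $h/4$ of this set on $I$.

We use all closed dyadic intervals $I\subset[0,1]$ and all powers of two $h$ with

$$1/n\le h\le\min\{w/2,|I|^\alpha\}.$$

Put $Y_i=x_i\arctan(y_i)/(2+2\|x_i\|)$, so that $\|Y_i\|\le1$, and let $\psi=\mathbf 1_{(-1,0]}-\mathbf 1_{(0,1]}$. For $g\in\mathcal N(I,h)$ and a test subinterval $J$ of $I$, define

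$$\Lambda(J,g)=\{i\in\Lambda:s_i\in J,\ |l/m-g(s_i)|\le w/2\},\qquad T=\sum_{i\in\Lambda(J,g)}Y_i\,\psi\Big(\frac{q_i-g(s_i)}h\Big).\tag{3}$$

For a fixed level $a\in(0,1)$, the critical value is

$$\mathrm{cv}=\sqrt{2v\lambda}+2\lambda,\qquad v=|\Lambda(J,g)|\frac hw,\qquad\lambda=\log\frac{4d(p+1)|\mathcal N(I,h)|}{ah^2}.\tag{4}$$

Call $(I,h,g)$ *certified* if $\|T\|_\infty>\mathrm{cv}$ on every test subinterval. Its *radius* is

$$t(I,h)=D(h+2L|I|^\alpha),\qquad D=1+(p+1)(2p+1)^p.$$

The band $CB(s)$ is the intersection of $[1/4,3/4]$ with the intervals $g(s)\pm t(I,h)$, over all certified triples with $s\in I$. The estimator $\widehat\gamma(s)$ is $g(s)$ for such a triple of smallest radius, and is $1/2$ if there is none. Neither requires knowledge of $\delta_0$ or of the law of the errors.

**Assumption A**

(i) The $e_i$ are i.i.d. uniform on $[-1,1]$ and independent of the array $(x_i,u_i)_{i\in\Lambda}$. The sites and $w$ are known.

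(ii) $\gamma_0\in\mathcal G$, with $\alpha$ and $L$ known.

(iii) $\|\beta_0\|\le C_0$ and $0<\|\delta_0\|\le1$. With $\bar\delta=\delta_0/\|\delta_0\|$, for all $i$, $n$ and $K$,

$$P\big(\max\{\|x_i\|,|u_i|,1/|x_i'\bar\delta|\}>K\big)\le\bar F(K),$$

where $\bar F$ is a fixed function with $\bar F(K)\to0$ as $K\to\infty$.

Condition (i) takes the place of mixing, because all probability calculations can be made conditionally on the regressors and errors. Condition (iii) concerns one site at a time. The array need not be stationary, ergodic, or integrable, and $x_i$ may be endogenous.

## 3 Asymptotic Results

Define

$$\nu_*=\frac{\alpha+1}{2\alpha},\qquad\kappa_n=Nw^{2\nu_*},\qquad r_n=\max\Big\{\Big(\frac{\log N}N\Big)^{\alpha/(\alpha+1)},\ \Big(\frac{\log N}{Nw}\Big)^\alpha\Big\}.$$

The condition $\kappa_n\to\infty$ says that the accuracy available under independent errors, $N^{-\alpha/(\alpha+1)}$, is finer than the displacement $w$.

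**Theorem 1** *(i) Under Assumption A-(i) and (ii), for every $n$,*

$$P\big(\gamma_0(s)\in CB(s)\text{ for all }s\in[0,1]\big)\ge1-a.$$

*(ii) Under Assumption A, if $\kappa_n\to\infty$, then*

$$|\widehat\gamma(s)-\gamma_0(s)|+|CB(s)|=O_p(r_n).$$

*The probability bounds are uniform over the point $s\in[0,1]$, the border, and all laws satisfying Assumption A.*

When $\kappa_n\ge\log N$, the first term in $r_n$ is the larger one. Whenever $\kappa_n\to\infty$, we eventually have $r_n\le N^{-\alpha/(\alpha+1)}(\log N)^\alpha$.

For the converse we use the *level-shift model*, in which Assumption A-(i) and (ii) hold with $L>0$, and $x_i=1$, $\beta_0=0$, $\delta_0=\delta\in(0,1]$. For a given law or class of laws of the errors, let

$$\mathcal R_n(r)=\inf_{\widetilde\gamma}\ \sup\ P\big(|\widetilde\gamma(s)-\gamma_0(s)|>r\big).$$

The supremum is over $s\in[0,1]$, $\gamma_0\in\mathcal G$, and the error laws. The estimator $\widetilde\gamma$ may use $\delta$. Note that the constant guess $1/2$ always has error at most $1/4$.

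**Assumption B** The errors are a stationary centered Gaussian field on $\mathbb Z^2$ whose spectral density satisfies $S(\omega)\asymp|\omega|^{-2\nu}$ on $[-\pi,\pi]^2$, for some $\nu\in[0,1)$.

The case $\nu=0$ includes independent errors, and $\nu>0$ is long memory.

**Theorem 2** *Consider the level-shift model and fix $r\in(0,1/4)$.*

*(i) Suppose Assumption B holds with $\nu>\nu_*$, and $\kappa_n\to0$. Then $\liminf\mathcal R_n(r)\ge1/2$. Moreover, for any tests of $\delta_0=0$ against $\{\delta_0=\delta,\gamma_0\in\mathcal G\}$, the size and the maximal type II error sum to at least $1-o(1)$.*

*(ii) Over the class of all error laws with $Eu_i=0$ and $Eu_i^2\le1$,*

$$\mathcal R_n(r)\to0\quad\text{if and only if}\quad\kappa_n\to\infty.$$

The intuition is as follows. Strong dependence masks the difference in level between the two regimes, so that only a tube of width $w$ around the border is informative. This tube carries information of order $Nw$. The class $\mathcal G$ contains about $\exp(w^{-1/\alpha})$ distinct tubes, and $\kappa_n$ is the ratio of the information to this entropy. A parametric class has far fewer tubes.

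**Theorem 3** *Let Assumption A hold with $L=0$, so that $\gamma_0$ is a polynomial of degree at most $p$. If $N\to\infty$ and $Nw/\log N\to\infty$, the conclusion of Theorem 1-(ii) holds with $r_n$ replaced by $(\log N)/N$.*

We next ask how much dependence is needed for the failure. Let

$$\|\delta_0\|\asymp n^{-\epsilon},\qquad w\asymp n^{-\mu},\qquad\epsilon_*=\tfrac12-\mu\nu_*,\tag{5}$$

with $\epsilon\in(0,1/2)$ and $\mu\in[0,1/2]$. Then $\kappa_n\asymp n^{2(\epsilon_*-\epsilon)}$. Call $\rho$ the *optimal exponent* if $\mathcal R_n(n^{-\rho'})\to0$ for every $\rho'<\rho$ and for no $\rho'>\rho$.

**Theorem 4** *Consider the level-shift model under Assumption B and (5).*

*(i) If $\epsilon<\epsilon_*$, the optimal exponent is $\rho=(1-2\epsilon)/(2\nu_*)$, whatever the value of $\nu$.*

*(ii) If $\epsilon_*<\epsilon<(1-\nu)/2$, which forces $\nu<\nu_*$, the optimal exponent is*

$$\rho=\frac{1-\nu-2\epsilon}{2(\nu_*-\nu)}.$$

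*(iii) If $\epsilon>\max\{\epsilon_*,(1-\nu)/2\}$, both conclusions of Theorem 2-(i) hold.*

## 4 Illustration

As $\epsilon$ increases to $\epsilon_*$, the optimal exponent tends to $\mu$. Immediately beyond $\epsilon_*$, either consistency is lost or the exponent starts from

$$\mu-\frac{\nu(1-2\mu)}{2(\nu_*-\nu)}.$$

For $0<\mu<1/2$ there is thus a jump for every $\nu>0$. On a map, where $\mu=1/2$, there is a jump exactly when $\nu\ge\nu_*$. Table I evaluates these formulas for $\alpha=2$.

Table I: The Transition for Borders with Bounded Second Derivative

| | $w\asymp n^{-1/2}$ (map) | $w\asymp n^{-1/3}$ | $w\asymp n^{-1/4}$ |
|---|---|---|---|
| Critical value $\epsilon_*$ | 1/8 | 1/4 | 5/16 |
| Exponent as $\epsilon\uparrow\epsilon_*$ | 1/2 | 1/3 | 1/4 |
| Exponent as $\epsilon\downarrow\epsilon_*$, for $\nu=1/4$ | 1/2 | 1/4 | 1/8 |
| $\epsilon>\epsilon_*$, for $\nu\ge3/4$ | undetectable | undetectable | undetectable |
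| Theorem 3 applies for $\epsilon$ below | 1/4 | 1/3 | 3/8 |

For instance, take a map with $\nu=0.8$ and $\delta=n^{-1/6}$. A border known to be straight can be located to within $O_p(n^{-2/3}\log n)$, which is far below the lattice spacing. If the border is only known to have bounded curvature, no test has nontrivial worst-case power for its existence.

## 5 Extension and Concluding Remarks

Assumption A-(i) can be replaced by a smoothness condition. The displacements may then depend on the errors, and neither their law nor the rows $l$ need to be known.

**Assumption A-(i′)** Given $(x_i,u_i)_{i\in\Lambda}$, the $e_i$ are independent with densities $f_i\in C^k(\mathbb R)$, $k\ge1$. Each $f_i$ vanishes outside $[-1,1]$ and is at least $1/C_1$ on $[-1/2,1/2]$. Its derivatives of orders $0,\dots,k$ are bounded by $C_1$. The numbers $w$, $k$ and $C_1$ are known.

Choose a smooth $\Psi$ supported in $[-1,1]$ and positive on $[-1/4,1/4]$, such that $\psi=\Psi'$ is bounded by one and has vanishing moments of orders $0,\dots,k-1$. Use this $\psi$ in (3), and sum over all $i$ with $s_i\in J$. In (4), put $v=10C_1m_Jmh$, where $m_J$ is the number of columns in $J$, and add $v(h/w)^k$ to the critical value.

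**Theorem 5** *With A-(i′) in place of A-(i), Theorem 1-(i) holds for the modified procedure. Theorem 1-(ii) also holds if, in addition, $\|x_i\|\le C_1$, (5) holds with $\epsilon<\epsilon_*$, and $k>\epsilon\nu_*/(\epsilon_*-\epsilon)$.*

The proof of Theorem 2-(i) covers any displacements in $[-1,1]$ that are independent of the errors. The critical value $\epsilon_*$ is therefore not a consequence of the uniform law.

The results have several limits. The lower bounds concern a level shift, and a change in the slope of a spatially independent regressor may be easier to find. We do not claim that the logarithmic factors are sharp, and Theorem 4 omits the boundaries between its cases. The band has conservative constants and involves a search over large nets. Its computation and finite-sample width are not studied here.

## A Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Subscripts indicate further dependence.

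**Lemma A.1** *Let $I\subset[0,1]$ be an interval.*

*(a) If $g,\gamma\in\mathcal G$ and each test subinterval of $I$ contains a point where $|g-\gamma|\le h$, then $\sup_I|g-\gamma|\le t(I,h)$.*

*(b) For $h\le1/2$, $\ \log|\mathcal N(I,h)|\le C\{L^{1/\alpha}|I|h^{-1/\alpha}+\log(1/h)\}$.*

**Proof of Lemma A.1** (a) On $I$, the function $g-\gamma$ is within $2L|I|^\alpha$ of its Taylor polynomial of degree $p$. This polynomial is at most $h+2L|I|^\alpha$ in absolute value at $p+1$ points separated by at least $|I|/(2p+1)$. The Lagrange basis polynomials for these points are bounded on $I$ by $(2p+1)^p$, which gives the claim.

(b) Expand $g\in\mathcal G$ at the left endpoint of $I$. Its Taylor polynomial is bounded by $1+L$ on $[0,1]$, so these polynomials can be covered to accuracy $h/20$ by $(C/h)^{p+1}$ functions. If $L>0$, the remainder, rescaled to the unit interval and divided by $L|I|^\alpha$, lies in a fixed ball of $C^\alpha[0,1]$. Such a ball has $\varepsilon$-entropy at most $C\varepsilon^{-1/\alpha}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering the remainders to accuracy $h/20$ as well gives balls of radius $h/10$, each containing at most one member of $\mathcal N(I,h)$. ■

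**Proof of Theorem 1** (i) Condition on $(x_i,u_i)_{i\in\Lambda}$. Then $Y_i$ equals a fixed vector $Y_i^1$ if $q_i\le\gamma_0(s_i)$, and a fixed vector $Y_i^0$ otherwise. For $i\in\Lambda(J,g)$, the density of $q_i$ is $1/(2w)$ throughout $g(s_i)\pm h$. The conditional mean of $T$ is therefore

$$\bar T=\frac1{2w}\sum_{i\in\Lambda(J,g)}(Y_i^1-Y_i^0)\big(h-|g(s_i)-\gamma_0(s_i)|\big)_+.\tag{A.1}$$

Each coordinate of $T-\bar T$ is a sum of independent centered variables bounded by 2, with total variance at most $v$. By Bernstein's inequality, it exceeds $\sqrt{2v\lambda}+2\lambda$ in absolute value with probability at most $2e^{-\lambda}$.

Let $\Omega(t)$ be the event that no such exceedance occurs for any $(I,h,g,J)$ with $h\le t$. A given pair $(I,h)$ contributes probability at most $ah^2/2$, and each $h$ is paired with at most $2/h$ intervals. Summing over powers of two,

$$P(\Omega(t)^c)\le2at.\tag{A.2}$$

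On $\Omega(t)$, a certified triple with $h\le t$ has $\bar T\ne0$ on every test subinterval. By (A.1) and Lemma A.1-(a), it satisfies $\sup_I|g-\gamma_0|\le t(I,h)$. Taking $t=1/2$ proves (i).

(ii) Since $\kappa_n\to\infty$, we have $N\to\infty$ and $r_n\to0$. Fix $K$ and $M\ge1$. Take a dyadic $I\ni s$ of length $\ell\in[Mr_n^{1/\alpha},2Mr_n^{1/\alpha})$, and let $h$ be the largest power of two not exceeding $\min\{w/2,\ell^\alpha\}$. For large $n$ we have $h\ge N^{-\alpha/(\alpha+1)}/4\ge1/n$. Also $m\ell\ge mn^{-1/(\alpha+1)}\to\infty$.

Choose $g\in\mathcal N(I,h)$ within $h/4$ of $\gamma_0$ on $I$. Each column in $J$ contributes at least $mw/4$ sites to $\Lambda(J,g)$, so $v\ge cn\ell h$.

Call a site *regular* if $\|x_i\|$, $|u_i|$ and $1/|x_i'\bar\delta|$ are all at most $K$. By Markov's inequality, with probability at least $1-2(p+1)\bar F(K)$, at least half of the sites in each of the nonrandom sets $\Lambda(J,g)$ are regular. Writing $y_i^0=x_i'\beta_0+u_i$,

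$$\bar\delta'(Y_i^1-Y_i^0)=\frac{x_i'\bar\delta}{2+2\|x_i\|}\big\{\arctan(y_i^0+\|\delta_0\|x_i'\bar\delta)-\arctan(y_i^0)\big\}.$$

This is nonnegative at every site and at least $c_K\|\delta_0\|$ at regular sites. On the event just described, (A.1) thus gives $\|\bar T\|_\infty\ge c_K\|\delta_0\|v$. Because $\|\delta_0\|\le1$, this exceeds $2\,\mathrm{cv}$ once $\|\delta_0\|^2v/\lambda\ge C_K$.

By Lemma A.1-(b), $\lambda\le C(\ell h^{-1/\alpha}+\log N)$. Hence, with $c$ not depending on $M$,

$$\frac{\|\delta_0\|^2v}\lambda\ge c\min\Big\{Nh^{2\nu_*},\frac{N\ell h}{\log N}\Big\}\ge c\min\{\kappa_n,\log N,M\}.$$

This exceeds $C_K$ for large $M$ and $n$.

Put $t_n=D(1+2L)(2M)^\alpha r_n$, so that $h\le t(I,h)\le t_n$. If $\Omega(t_n)$ also occurs, then $(I,h,g)$ is certified and $|CB(s)|\le2t_n$. The triple defining $\widehat\gamma(s)$ has radius, and hence bandwidth, at most $t_n$. By the argument for (i), $|\widehat\gamma(s)-\gamma_0(s)|\le t_n$. The total failure probability is at most $2(p+1)\bar F(K)+2at_n$, and $K$ is arbitrary. ■

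The next three lemmas concern the level-shift model with the displacements $e_i\in[-1,1]$ held fixed. All constants are uniform in these displacements. Extend (2) to $\mathbb Z^2$ by setting $e_i=0$ outside $\Lambda$. Fix $\nu\in(0,1)$, $h\in[w,1]$ and $t_0\in[0,1]$, and put $W=mw$ and $H=mh$.

Call $g:\mathbb R\to\mathbb R$ *admissible* if it is 1-Lipschitz and $|g-t_0|\le h$. Define a ramp $R$, a cutoff $\Upsilon$, and an array $f_g$ on $\mathbb Z^2$ by

$$R(l)=\min\{1,(t_0-l/m)_+/h\},\qquad\Upsilon(s)=\big(1-\operatorname{dist}(s,[0,1])\big)_+,$$

$$f_g(i)=\Upsilon(s_i)\big\{\mathbf 1[q_i\le g(s_i)]-R(l)\big\}.$$

With $\iota$ ranging over $(1,0)$ and $(0,1)$, let

$$\mathcal E(f,\tilde f)=\sum_{r\ge1}r^{-1-2\nu}\sum_\iota\sum_{i\in\mathbb Z^2}\{f(i+r\iota)-f(i)\}\{\tilde f(i+r\iota)-\tilde f(i)\}.$$

**Lemma A.2** *For admissible $g$ and $\tilde g$, put $\Delta_j=m\{g(j/m)-\tilde g(j/m)\}$. Then*

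$$\mathcal E(f_g,f_{\tilde g})\le C\Big\{mH^{1-2\nu}+\frac{mW^2}H+\sum_{|j|\le2m}V(\Delta_j)\Big\},$$

*where*

$$V(x)=W\mathbf 1[|x|\le4W]+\sum_{W<r\le H}r^{-2\nu}\mathbf 1[|x|\le4r].$$

**Proof of Lemma A.2** We have $|f_g|\le1$, and $f_g$ vanishes unless $-m\le j\le2m$ and $|l-mt_0|\le2H$. By the Cauchy–Schwarz inequality, each sum over $i$ is at most $CmH$. The terms with $r>H$ therefore contribute at most $CmH^{1-2\nu}$.

Let $r\le H$. The indicators at $i$ and $i+r\iota$ agree if $|l-mg(j/m)|>r+W$. The ramp and the cutoff each change by at most $r/H$, and only one of them changes in a given direction. Thus

$$|f_g(i+r\iota)-f_g(i)|\le\mathbf 1\big[|l-mg(j/m)|\le r+W\big]+r/H.$$

The left side vanishes unless $|j|\le2m$ and $|l-mt_0|\le3H$. Multiplying the bounds for $g$ and $\tilde g$ and summing over $l$ gives at most

$$3(r+W)\mathbf 1\big[|\Delta_j|\le2(r+W)\big]+13(r+W)r/H.$$

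Now multiply by $r^{-1-2\nu}$. Since $\nu>0$, the sum over $r\le W$ is at most $C\{W\mathbf 1[|\Delta_j|\le4W]+W^2/H\}$. Since $\nu<1$, the sum over $W<r\le H$ is at most $C\{V(\Delta_j)+H^{1-2\nu}\}$. Summing over $j$ completes the proof. ■

We now construct the prior. Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\ell_k=2^{-k}h^{1/\alpha}$, and let $\bar k$ be the largest $k$ with $\ell_k^\alpha\ge w$. For $\eta\in(0,1]$ and i.i.d. $\xi_{kz}$ uniform on $[-1,1]$, put

$$\zeta(s)=\eta\sum_{k=0}^{\bar k}b_k\ell_k^\alpha\sum_{z\in\mathbb Z}\xi_{kz}\,\phi(s/\ell_k-z),\qquad b_k=\frac1{(k+1)^2}+\frac1{(\bar k-k+1)^2}.$$

At each scale at most two bumps overlap, and $\sum_kb_k\le4$. Hence

$$\|\zeta\|_\infty\le8\eta h,\qquad\|\zeta'\|_\infty\le C\eta,\qquad|\zeta^{(p)}(s)-\zeta^{(p)}(s')|\le C\eta|s-s'|^{\alpha-p}.\tag{A.3}$$

The weights $b_k$ are of order one at both the coarsest and the finest scale, which is what avoids a logarithmic loss. Define

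$$\kappa(h)=\kappa_n+Nh^{2\nu_*}(mh)^{-2\nu}.$$

**Lemma A.3** *Let $\nu\ne\nu_*$, let $\tilde\zeta$ be an independent copy of $\zeta$, and put $\Delta_j=m\{\zeta(j/m)-\tilde\zeta(j/m)\}$. There is a filtration $(\mathcal F_j)$, to which $(\Delta_j)$ is adapted, such that for all $j$,*

$$\delta^2\sum_{0\le\tau\le4mh^{1/\alpha}}E[V(\Delta_{j+\tau})\mid\mathcal F_j]\le C_\eta\,\kappa(h).$$

**Proof of Lemma A.3** Put $B_k=m\ell_k\ge2$ and $H_k=m\ell_k^\alpha$. Let $\mathcal F_j$ be generated by the coefficients of both copies with $(z-1)B_k<j$. These determine $\Delta_j$.

Suppose $\tau\ge2B_k$, and let $z$ be an integer nearest to $(j+\tau)/B_k$. Then $(z-1)B_k>j$, so $\xi_{kz}$ is not among the generators of $\mathcal F_j$. It enters $\Delta_{j+\tau}$ with coefficient $\eta b_kH_k$. Conditioning on all other coefficients gives, for any $\theta\in[0,1]$,

$$P(|\Delta_{j+\tau}|\le4r\mid\mathcal F_j)\le\min\Big\{1,\frac{4r}{\eta b_kH_k}\Big\}\le\frac{C_\eta}{b_k}\Big(\frac r{H_k}\Big)^\theta.$$

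Use this for $2B_k\le\tau\le4B_k$. When $r\ge W$, the final bound with $k=\bar k$ also covers $\tau<2B_{\bar k}$ after enlarging $C_\eta$, because $H_{\bar k}<2^\alpha W$. For $r\ge W$ we obtain

$$U(r):=\sum_{0\le\tau\le4B_0}P(|\Delta_{j+\tau}|\le4r\mid\mathcal F_j)\le C_\eta\sum_{k=0}^{\bar k}\frac{B_k}{b_k}\Big(\frac r{H_k}\Big)^\theta.$$

The factor $B_kH_k^{-\theta}$ is proportional to $2^{-k(1-\alpha\theta)}$, while $1/b_k\le\min\{(k+1)^2,(\bar k-k+1)^2\}$. It follows that

$$U(r)\le C_{\eta,\theta}\begin{cases}mh^{1/\alpha}(r/H)^\theta,&\theta<1/\alpha,\\ mw^{1/\alpha}(r/W)^\theta,&\theta>1/\alpha.\end{cases}$$

The sum of conditional expectations in the lemma equals $WU(W)+\sum_{W<r\le H}r^{-2\nu}U(r)$. Taking $\theta=1$ bounds the first term by $C_\eta nw^{2\nu_*}$. For the second term, note that $2\nu_*-1=1/\alpha$.

If $\nu<\nu_*$, take $\theta\in[0,1/\alpha)$ with $\theta>2\nu-1$. The second term is then at most $C_\eta mh^{1/\alpha}H^{1-2\nu}=C_\eta nh^{2\nu_*}(mh)^{-2\nu}$.

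If $\nu>\nu_*$, take $\theta\in(1/\alpha,2\nu-1)$. The second term is then at most $C_\eta mw^{1/\alpha}W^{1-2\nu}\le C_\eta nw^{2\nu_*}$. ■

**Lemma A.4** *Let $u$ be a stationary centered Gaussian field with $S(\omega)\ge c|\omega|^{-2\nu}$, where $\nu\in(0,1)$ and $\nu\ne\nu_*$. Let $\gamma_*$ be a fixed function such that $g=\gamma_*+\zeta$ is always admissible. Let $\bar P$ be the law of $(y_i)_{i\in\Lambda}$ with the random border $g$, and let $Q$ be the law of $(\delta R(l)+u_i)_{i\in\Lambda}$. There is $C_\eta$ such that, if $C_\eta\kappa(h)\le1$,*

$$\log\{1+\chi^2(\bar P,Q)\}\le C_\eta\,\kappa(h)\,h^{-1/\alpha}.$$

**Proof of Lemma A.4** The form $\mathcal E$ has the bounded Fourier symbol

$$\sigma_\nu(\omega)=\sum_{r\ge1}4r^{-1-2\nu}\{\sin^2(r\omega_1/2)+\sin^2(r\omega_2/2)\}.$$

Keeping the terms with $r\le\pi/\max\{|\omega_1|,|\omega_2|\}$ shows that $\sigma_\nu(\omega)\ge c|\omega|^{2\nu}$. So $c_1/\sigma_\nu\le S$ for some $c_1>0$. Consequently $u$ is distributed as the sum of a Gaussian field $u^0$ with spectral density $c_1/\sigma_\nu$ and an independent field. Here unit white noise is normalized to have spectral density one.

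Consider the operation of restricting a field to $\Lambda$ and adding $\delta R$ and this independent field. It maps the law of $u^0+\delta f_g$ to $\bar P$ and that of $u^0$ to $Q$, and it cannot increase $\chi^2$.

On finitely supported arrays, the Cameron–Martin inner product of $u^0$ is $\mathcal E/c_1$. The likelihood ratios for two shifts $f$ and $\tilde f$ thus have expected product $\exp\{\mathcal E(f,\tilde f)/c_1\}$. With $\tilde g$ an independent copy of $g$, Lemma A.2 gives

$$1+\chi^2(\bar P,Q)\le E\exp\{\delta^2\mathcal E(f_g,f_{\tilde g})/c_1\}\le\exp\{CNh(mh)^{-2\nu}+CNw^2/h\}\;E\exp\sum_{|j|\le2m}X_j,$$

where $X_j=C\delta^2V(\Delta_j)$. Since $w\le h$, we have $w^2/h\le w^{2\nu_*}h^{-1/\alpha}$. The first factor is therefore at most $\exp\{C\kappa(h)h^{-1/\alpha}\}$.

For the second factor we use the argument of Khas'minskii (1959). Split $\{|j|\le2m\}$ into at most $6h^{-1/\alpha}$ consecutive blocks of at most $\lceil mh^{1/\alpha}\rceil$ indices. By Lemma A.3, within a block, $E[\sum_{j'\ge j}X_{j'}\mid\mathcal F_j]\le\bar\kappa$ for every $j$, where $\bar\kappa=C_\eta\kappa(h)$. Also

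$$\frac1{k!}\Big(\sum_jX_j\Big)^k\le\sum_{j_1\le\dots\le j_k}X_{j_1}\cdots X_{j_k}.$$

By successive conditioning, the right side has conditional mean at most $\bar\kappa^k$ given the $\sigma$-field at the start of the block. If $\bar\kappa\le1/2$, each block therefore has conditional exponential moment at most $1/(1-\bar\kappa)\le e^{2\bar\kappa}$. Conditioning block by block bounds the second factor by $\exp(12\bar\kappa h^{-1/\alpha})$. ■

**Proof of Theorem 2** (i) Take $h=1$ and $t_0=0$. Then $R=0$ on $\Lambda$, so $Q$ is the law under $\delta_0=0$. Since $\nu>\nu_*$ and $w\ge1/m$, we have $\kappa(1)\le2\kappa_n$.

Choose constants $\gamma_1<\gamma_2$ in $(1/4,3/4)$ with $\gamma_2-\gamma_1>2r$. By (A.3), for small $\eta$ the functions $\gamma_1+\zeta$ and $\gamma_2+\zeta$ are admissible, their restrictions to $[0,1]$ lie in $\mathcal G$, and $\gamma_2-\gamma_1>2r+16\eta$.

By Lemma A.4, when $\kappa_n$ is small the two mixtures $\bar P_1$ and $\bar P_2$ are within total variation distance $C_\eta\sqrt{\kappa_n}$ of $Q$. The bound is uniform in the displacements, so it also holds for the joint law of outcomes and displacements. This proves the claim about tests.

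The events $\{|\widetilde\gamma(s)-\gamma_k|\le r+8\eta\}$, $k=1,2$, are disjoint. Hence

$$\mathcal R_n(r)\ge\tfrac12\{1-\mathrm{TV}(\bar P_1,\bar P_2)\}\to\tfrac12.\tag{A.4}$$

(ii) Sufficiency follows from Theorem 1, since Chebyshev's inequality gives Assumption A-(iii). For necessity, suppose $\kappa_n$ is bounded along a subsequence. Let $u^*$ be a unit-variance field as in (i). Using the errors $\sigma u^*$ is equivalent to replacing $\kappa_n$ by $\kappa_n/\sigma^2$. For a large constant $\sigma$, the lower bound in (A.4) is then at least $1/4$ along the subsequence.

Now let $u=\sigma u^*$ with probability $\sigma^{-2}$, and $u=0$ otherwise. This field has mean zero and unit variance, and under it $\mathcal R_n(r)\ge1/(4\sigma^2)$ along the subsequence. ■

**Proof of Theorem 3** Repeat the proof of Theorem 1-(ii) with $I=[0,1]$ and a power of two $h\in[M(\log N)/N,\,2M(\log N)/N)$. For large $n$, $1/n\le h\le w/2$. Since $L=0$, Lemma A.1-(b) gives $\lambda\le C\log N$, so that $\|\delta_0\|^2v/\lambda\ge cM$. The radius of the triple is $Dh$, and the rest of the argument applies with $t_n=Dh$. ■

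**Proof of Theorem 4** (i) The upper bound follows from Theorem 1. For the lower bound, let $h=n^{-\rho'}$ with $\rho'$ slightly above $(1-2\epsilon)/(2\nu_*)$, so that $mh^{1/\alpha}\to\infty$. For small $c_2>0$, the borders $1/2$ and $1/2+c_2h\,\phi((s-1/2)/h^{1/\alpha})$ both lie in $\mathcal G$.

In any column, the densities of the $q_i$ sum to at most $3m/2$. The expected number of observations that the two borders classify differently is thus at most $Cnh^{2\nu_*}$. Since $S$ is bounded below, the Kullback–Leibler divergence between the two laws is at most $CNh^{2\nu_*}\to0$. The borders differ by $c_2h$ at $s=1/2$, so $\liminf\mathcal R_n(c_2h/3)\ge1/2$. This argument does not use $\epsilon<\epsilon_*$, so it also gives the lower bound in (ii) when $\nu=0$.

(ii) Here $0<\rho<\mu$, because $2(\epsilon_*-\epsilon)<0\le\nu(1-2\mu)$. For $h\asymp n^{-\rho'}$,

$$Nh^{2\nu_*}(mh)^{-2\nu}\asymp n^{2(\nu_*-\nu)(\rho-\rho')}.\tag{A.5}$$

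*Upper bound.* Let $0<\rho'<\rho$, and take $h\asymp n^{-\rho'}$ with $H=mh$ an integer. Then $w/h\to0$. Given $s$, take an interval $I\subset[0,1]$ of length $h^{1/\alpha}$ containing $s$. For $g\in\mathcal N(I,h)$ and a test subinterval $J$ with $m_J\asymp mh^{1/\alpha}$ columns, define

$$T^*=\frac1{\delta Hm_J}\sum_{i:\,s_i\in J}y_i\,\psi\Big(\frac{l/m-g(s_i)}h\Big),$$

with $\psi$ as in Section 2. The part of $T^*$ due to the signal is the average of $(1-|g-\gamma_0|/h)_+$ over the columns, plus $O(w/h)$.

In each column, the Fourier transform of the weights $\psi$ has modulus at most $C\min\{H^2|\omega_2|,1/|\omega_2|\}$. Use $S(\omega)\le C|\omega_2|^{-2\nu}$ and Parseval's identity in $\omega_1$. The part of $T^*$ due to the errors then has variance at most

$$\frac{Cm_JH^{1+2\nu}}{(\delta Hm_J)^2}\asymp\frac1{Nh^{2\nu_*}(mh)^{-2\nu}}.$$

By (A.5) this is polynomially small, and by Lemma A.1-(b) the net has polynomial size. The Gaussian part is therefore $o_p(1)$ uniformly over $g$ and $J$.

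With probability tending to one, some $g$ has $T^*>1/2$ on every test subinterval, namely the one nearest to $\gamma_0$. On the same event, Lemma A.1-(a) shows that every such $g$ satisfies $|g(s)-\gamma_0(s)|\le D(1+2L)h$. Letting $\rho'\uparrow\rho$ gives the upper bound.

*Lower bound for $\nu>0$.* Let $\rho<\rho'<\mu$, $h=n^{-\rho'}$ and $t_0=1/2$. Then $h\ge w$ for large $n$, and $\kappa(h)\to0$ by (A.5). Put $\ell=h^{1/\alpha}$ and $Z=\lfloor1/(2\ell)\rfloor$. For $\vartheta\in\{0,1\}^Z$ define

$$\gamma_\vartheta(s)=\tfrac12+c_2h\sum_{z=1}^Z\vartheta_z\,\phi(s/\ell-2z+1).$$

For small constants $c_2$ and $\eta\le c_2/32$, each $\gamma_\vartheta+\zeta$ is admissible and restricts to a member of $\mathcal G$.

The Varshamov–Gilbert bound provides at least $2^{Z/8}$ words at mutual Hamming distance at least $Z/8$ (Tsybakov, 2009, Lemma 2.9). Draw $\vartheta$ uniformly from them, and let $\gamma_0=\gamma_\vartheta+\zeta$. The law $Q$ in Lemma A.4 does not depend on $\vartheta$, and Kullback–Leibler divergence is at most $\log(1+\chi^2)$. The mutual information between $\vartheta$ and the data is thus at most $C_\eta\kappa(h)/\ell=o(Z)$. By Fano's inequality, every rule for recovering $\vartheta$ fails with probability tending to one.

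An estimate of $\gamma_0$ with error at most $c_2h/5$ at the point $(2z-1)\ell$ determines $\vartheta_z$, since $\|\zeta\|_\infty\le c_2h/4$. With probability tending to one, any estimator must therefore have a larger error at $Z/16$ or more of these points. Averaging over the points and the prior gives $\liminf\mathcal R_n(c_2h/5)\ge1/16$. Now let $\rho'\downarrow\rho$.

(iii) Here $\nu>0$, because $\epsilon<1/2$. We have $\kappa(1)=\kappa_n+Nn^{-\nu}\to0$, and the proof of Theorem 2-(i) applies with $\kappa(1)$ in place of $\kappa_n$. If $\nu=\nu_*$, apply Lemma A.4 with a slightly smaller exponent, for which $\kappa(1)\to0$ still holds. ■

**Proof of Theorem 5** Condition on $(x_i,u_i)_{i\in\Lambda}$, and put $e_i^*=(g(s_i)-l/m)/w$. Only sites with $|e_i^*|\le2$ can contribute to $T$, and there are at most $5m_Jmw$ of them. Each contributes a nonzero term with probability at most $2C_1h/w$. The variance bound $v$, and hence (A.2), remain valid.

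By Taylor's theorem and the vanishing moments of $\psi$,

$$\Big|E\,\psi\Big(\frac{q_i-g(s_i)}h\Big)\Big|=\frac hw\Big|\int\psi(t)f_i(e_i^*+th/w)\,dt\Big|\le2C_1\Big(\frac hw\Big)^{k+1}.$$

If $|g-\gamma_0|\ge h$ at all columns of $J$, each $Y_i$ is constant where its weight is nonzero, so $\|\bar T\|_\infty\le v(h/w)^k$. The enlarged critical value absorbs this term, and coverage follows as before.

For the rate, take $(I,h,g)$ as in the proof of Theorem 1-(ii). Then

$$E\Big[\psi\Big(\frac{q_i-g(s_i)}h\Big)\mathbf 1[q_i\le\gamma_0(s_i)]\Big]=\frac hw\Big\{f_i(e_i^*)\Psi\Big(\frac{\gamma_0(s_i)-g(s_i)}h\Big)+O\Big(\frac hw\Big)\Big\}.$$

The leading term in braces is nonnegative at all sites and bounded away from zero on $\Lambda(J,g)$. Since the regressors are bounded, $0\le\bar\delta'(Y_i^1-Y_i^0)\le C\|\delta_0\|$. When at least half of $\Lambda(J,g)$ is regular, it follows that

$$\bar\delta'\bar T\ge v\big\{c_K\|\delta_0\|-C\|\delta_0\|h/w-(h/w)^k\big\}.$$

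Under (5), $h/w=n^{-(\epsilon_*-\epsilon)/\nu_*+o(1)}$. The condition on $k$ gives $(h/w)^k=o(\|\delta_0\|)$. Both error terms, and the term added to the critical value, are therefore $o(\|\delta_0\|v)$. The rest of the proof of Theorem 1-(ii) is unchanged. ■
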